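\documentclass[12pt]{article}

\usepackage{amsthm,amsfonts,amsmath}
\usepackage{tikz}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\mean}{\mathbb{E}}
\newcommand{\var}{\mathbb{V}}
\newcommand{\mgf}{\operatorname{mgf}}
\newcommand{\unifdist}{\textsf{Unif}}

\newtheorem{lemma}{Lemma}

\begin{document}

\title{Halving the Markov, Chebyshev, and Chernoff bounds\\
using the area under the tail}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Huber showed that adding centered uniform noise to a random variable
  halves the Markov, Chebyshev, and Chernoff bounds, and that the noise
  can be dropped when the density is monotone near the threshold.  We
  obtain all of these results from a single integral.  After scaling,
  twice the smoothed probability is the area under a tail curve over
  $[0,2]$.  Enlarging this area gives the halved bounds, and comparing it
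  with the height of the curve at the midpoint removes the noise.
\end{abstract}

\section{Introduction}

The inequalities of Markov, Chebyshev, and Chernoff turn a mean, a
variance, or a moment generating function into a tail bound.  None of their
constants can be lowered in general.  Yet Huber~\cite{huber2019} found that
each can be divided by two if $X$ is replaced by $X+U$, where
$U \sim \unifdist([-c,c])$ is independent of $X$ and $c$ is chosen
correctly.  This note gives a simpler proof of his results, which are as
follows.

\paragraph{Markov's inequality}
For $X \geq 0$ and $a > 0$, the choice $c = a$ gives
\begin{equation}
\label{EQN:markov}
\prob(X + U \geq a) \leq \frac{\mean[X]}{2a}.
\end{equation}
Equality holds when $X$ is the constant $a$.

\paragraph{Chebyshev's inequality}
For $X$ with mean $\mu$ and variance $\var(X)$, and $a > 0$, the choice
$c = a/2$ gives
\begin{equation}
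\label{EQN:chebyshev}
\prob(|X + U - \mu| \geq a) \leq \frac{\var(X)}{2a^2}.
\end{equation}
Equality holds when $X$ is equally likely to be $a$ or $-a$.

\paragraph{Chernoff's bound}
Write $\mgf_X(t) = \mean[e^{tX}]$.  For real $a$, the choice $c = 1/|t|$
gives
\begin{align}
\label{EQN:upper}
\prob(X + U \geq a) &\leq \tfrac12 \mgf_X(t)e^{-ta} \qquad (t > 0),\\
\label{EQN:lower}
\prob(X + U \leq a) &\leq \tfrac12 \mgf_X(t)e^{-ta} \qquad (t < 0).
\end{align}
The constant $a$ again gives equality.  In each of the three cases, the
bound also holds without $U$ if $X$ has a density that falls off toward the
tail within distance $c$ of each threshold.

\paragraph{Earlier proofs}
Huber conditions on $X$.  This produces a piecewise linear function for each
of the three inequalities, which must then be fitted under a line, a
parabola, or an exponential.  A fourth argument removes the noise by
comparing the mass that crosses the threshold in the two directions.
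Ramdas and Manole~\cite{ramdasm2023} also condition on $X$, and obtain in one
line that $\prob(X \geq aW) \leq \mean[X]/a$ for $X \geq 0$ and independent
$W \sim \unifdist([0,1])$.  They point out that this
and~\eqref{EQN:markov} can be derived from each other.  Their Chebyshev and
Hoeffding bounds are different statements from the ones above, with
thresholds involving $\sqrt{W}$ and $\log W$.

Here we condition only on the noise.  No piecewise linear function has to be
computed, and the integral that proves the bounds also removes the noise.
For~\eqref{EQN:markov} alone, the argument of Ramdas and Manole is as short
as ours; the saving is in the theorem as a whole.

The ingredients are known.  Writing the smoothed probability as an average
of tails is the first step of Huber's noise removal
argument~\cite[Lemma~6]{huber2019}, and the tangent lines used below are the
ones by which he chooses $c$.  Replacing a convex function by the positive
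part of a line is a standard device for tail bounds (see for
instance~\cite{fresen2022}), and exploiting the convexity that comes from a
monotone density goes back to Gauss~\cite{gauss1823}.  A version of Huber's
noise-free bound for general powers appears
in~\cite[Appendix~B.3]{renwc2020}.

\section{Halving the Markov bound}

Recall two textbook facts about areas.  First, for a random variable
$Y \geq 0$, taking expectations in
$Y = \int_0^\infty \mathbf{1}(Y \geq s)\,ds$ gives
\[
\mean[Y] = \int_0^\infty \prob(Y \geq s)\,ds.
\]
Second, a bounded convex function $h$ on $(0,2)$ satisfies the
Hermite--Hadamard midpoint inequality
\[
\int_0^2 h(s)\,ds = \int_0^1 [h(1-s) + h(1+s)]\,ds \geq 2h(1).
\]
They bound the same integral from opposite sides.  Throughout,
\emph{decreasing} and \emph{increasing} are meant in the weak sense.

\begin{lemma}
\label{LEM:area}
Let $a$ be real, $c > 0$, and $U \sim \unifdist([-c,c])$ be independent of
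$X$.  Set $L = 1 + (X-a)/c$.  For any nonnegative random variable
$Y \geq L$,
\[
\prob(X + U \geq a) \leq \mean[Y]/2.
\]
If $X$ has a density that is decreasing on $(a-c,a+c)$, then also
$\prob(X \geq a) \leq \prob(X + U \geq a)$.
\end{lemma}

\begin{proof}
The event $X + U \geq a$ is the event $L \geq 1 - U/c$.  Since $1 - U/c$ is
uniform on $[0,2]$ and independent of $L$,
\[
2\,\prob(X + U \geq a) = \int_0^2 \prob(L \geq s)\,ds
  \leq \int_0^\infty \prob(Y \geq s)\,ds = \mean[Y].
\]
Under the extra hypothesis, the density of $L$ is decreasing on $(0,2)$, so
$s \mapsto \prob(L \geq s)$ is convex there.  The first integral is then at
least $2\,\prob(L \geq 1) = 2\,\prob(X \geq a)$.
\end{proof}

Figure~\ref{FIG:area} shows where the factor of two comes from.  The
classical inequalities use only area lying over $[0,1]$, while the halved
ones use the area over $[0,2]$.

\begin{figure}[ht]
\centering
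\begin{tikzpicture}[xscale=3,yscale=2.8]
  \fill[blue!12] (0,0) -- plot[domain=0:2] (\x,{exp(-\x)})
    -- (2,0) -- cycle;
  \draw[->] (0,0) -- (3.1,0) node[right] {$s$};
  \draw (0,0) -- (0,1.05);
  \foreach \k in {0,1,2}
    \draw (\k,0.02) -- (\k,-0.02) node[below] {$\k$};
  \draw[thick,blue] plot[domain=0:3] (\x,{exp(-\x)});
  \node[blue,right] at (0.3,0.85) {$\prob(L \geq s)$};
  \draw[thick,red,dashed] (0,0.368) -- (2,0.368) -- (2,0);
  \draw[thick,red,dashed] (1,0.368) -- (1,0);
  \node[left] at (0,0.368) {$\prob(X \geq a)$};
\end{tikzpicture}
\caption{The shaded area is $2\,\prob(X+U \geq a)$, and the whole area under
the curve is at most $\mean[Y]$.  The left rectangle always fits under the
curve.  When the curve is convex, the shaded area is at least that of both
rectangles.}
\label{FIG:area}
\end{figure}

It remains only to choose $Y$.  For Markov's inequality, $L$ itself will do.

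\begin{lemma}
Let $X \geq 0$ be integrable, $a > 0$, and $U \sim \unifdist([-a,a])$ be
independent of $X$.  Then~\eqref{EQN:markov} holds.  It holds without $U$ if
$X$ has a density that is decreasing on $(0,2a)$.
\end{lemma}

\begin{proof}
Use Lemma~\ref{LEM:area} with $c = a$ and $Y = L = X/a$.
\end{proof}

As an illustration, take $X$ exponential with mean $1$ and $a = 1$, which is
the case drawn in Figure~\ref{FIG:area}.  The tail, the smoothed tail, and
the bound are $e^{-1} \approx 0.368$, $(1 - e^{-2})/2 \approx 0.432$, and
$1/2$.

\section{Halving the Chebyshev bound}

The two tails are paid for by the two parts of the variance, one from each
side of the mean.  Write $z_+ = \max(z,0)$.

\begin{lemma}
Let $X$ have mean $\mu$ and finite variance, $a > 0$, and
$U \sim \unifdist([-a/2,a/2])$ be independent of $X$.
Then~\eqref{EQN:chebyshev} holds.  It holds without $U$ if $X - \mu$ has a
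density that is decreasing on $(a/2,3a/2)$ and increasing on
$(-3a/2,-a/2)$.
\end{lemma}

\begin{proof}
Let $Z = X - \mu$.  Use Lemma~\ref{LEM:area} on $(Z,U)$ with $c = a/2$ and
\[
Y = (Z_+/a)^2 \geq 2Z_+/a - 1 \geq 2Z/a - 1 = L.
\]
Do the same for $(-Z,-U)$ and add the results, noting that
$Z_+^2 + (-Z)_+^2 = Z^2$.
\end{proof}

For example, if $X$ is uniform on $[-3/2,3/2]$, the noise-free bound on
$\prob(|X| \geq 1) = 1/3$ is $3/8$, where Chebyshev gives $3/4$.

In~\cite[Lemma~10]{huber2019} the monotonicity condition is written for $X$,
and must be read as a condition on $X - \mu$, as it is here.  Indeed, take
$a = 1$ and $X$ uniform on $[2,2.1] \cup [4.1,4.2]$.  Its density vanishes
on both uncentered intervals, but $\prob(|X - \mu| \geq 1) = 1$ and
$\var(X)/2 \leq 0.605$.

\section{Halving the Chernoff bound}

The last choice of $Y$ comes from $e^y \geq 1 + y$.

\begin{lemma}
Let $a$ be real, $t \neq 0$ be such that $\mgf_X(t)$ is finite, and
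$U \sim \unifdist([-1/|t|,1/|t|])$ be independent of $X$.
Then~\eqref{EQN:upper} holds if $t > 0$, and~\eqref{EQN:lower} holds if
$t < 0$.  The bound holds without $U$ if $X$ has a density that is
decreasing (for $t > 0$) or increasing (for $t < 0$) on
$(a - 1/|t|,a + 1/|t|)$.
\end{lemma}

\begin{proof}
For $t > 0$, use Lemma~\ref{LEM:area} with $c = 1/t$ and
\[
Y = e^{t(X-a)} \geq 1 + t(X-a) = L.
\]
For $t < 0$, apply that case to $(-X,-U,-a,-t)$.
\end{proof}

For a standard normal $X$ and $t = a \geq 1$, the interval
$(a - 1/a,a + 1/a)$ lies to the right of the mode, so
$\prob(X \geq a) \leq \frac12 e^{-a^2/2}$.  At $a = 2$ this is about
$0.068$, compared with $0.135$ from the classical bound and a true value of
about $0.023$.

\end{document}
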